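# MAXIMAL ENVELOPE-LIKE TERMS IN SECOND-ORDER MULTIPLIER RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the envelope-like term in the second-order multiplier rule of Páles and Zeidan can be enlarged. The constraint sets are closed convex sets with nonempty interior in separable Banach spaces. The competing terms are computed separately for each constraint from the set, the point, and a regular direction. A weak* lower semicontinuous term gives a necessary condition if and only if it lies below the support function of the second-order variations along one ultrafilter of step sizes, the same for all constraints. For problems with a unique multiplier, averages of these support functions take their place and no semicontinuity is needed. Consequently, the Páles–Zeidan term cannot be enlarged at semialgebraic data. For scalar $C^\infty$ constraints on $[0,1]$ it can be enlarged, but there are $2^{2^{\aleph_0}}$ maximal semicontinuous terms, and none of them is a Borel function of the data.

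## 1. Introduction

We are concerned with problems of the form

$$(\mathcal P)\qquad \text{Minimize } f(z)\quad\text{subject to}\quad G_i(z)\in\mathbf Q_i\ \ (i=1,\dots,m),\quad H(z)=0.$$

Here $z$ ranges over an open subset of a Banach space $Z$, and $H$ takes values in a Banach space $Y$. Each $\mathbf Q_i$ is a closed convex set with nonempty interior in a separable Banach space $X_i$. State constraints and semi-infinite constraints correspond to

$$\mathbf Q=\{x\in C(T,\mathbf R^r)\mid x(t)\in Q(t)\ \ \forall t\in T\},\tag{1.1}$$

where $T$ is a compact metric space and $Q(\cdot)$ is lower semicontinuous, with closed convex values of nonempty interior.

Since the work of Kawasaki [10] and Cominetti [5], it has been known that second-order conditions for $(\mathcal P)$ need a correction for the curvature of the constraint sets. Páles and Zeidan obtained this envelope-like term without a constraint qualification [12] and expressed it, for the sets (1.1), as an integral built from $Q(\cdot)$ [13]. Related formulas for positive cones are given in [6]. We first fix the terminology needed to state the result of [12], [13].

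For $x\in\mathbf Q\subset X$ and $d\in X$, put

$$A_\varepsilon:=\varepsilon^{-2}(\mathbf Q-x-\varepsilon d)\qquad(\varepsilon>0).$$

The set $V(x,d|\mathbf Q)$ of *second-order admissible variations* consists of those $v$ having a neighborhood that lies in $A_\varepsilon$ for all small $\varepsilon$. If this set is nonempty, we call $D=(\mathbf Q,x,d)$ a *datum*. In that case $d$ is tangent to $\mathbf Q$ at $x$. With $N(x|\mathbf Q)$ denoting the normal cone and $\delta^*$ the support function, we write

$$N_D:=\{\mu\in N(x|\mathbf Q)\mid\langle\mu,d\rangle=0\},\qquad K^0_D(\mu):=\delta^*(\mu|V(x,d|\mathbf Q)).$$

A feasible point $\hat z$ is *regular* if $f$ is Lipschitz near $\hat z$, the maps $G_i$ and $H$ are strictly Fréchet differentiable there, and $H'(\hat z)$ has closed range. We omit $\hat z$ from the derivatives and denote Clarke's directional derivative by $f^o$. A vector $h$ is a *regular critical direction* if the following hold:

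- $f^o(h)\le0$ and $H'h=0$;
- $f^{oo}:=\limsup_{\varepsilon\to0+}2\varepsilon^{-2}[f(\hat z+\varepsilon h)-f(\hat z)-\varepsilon f^o(h)]$ is finite;
- the limits $G_i'':=\lim_{\varepsilon\to0+}2\varepsilon^{-2}[G_i(\hat z+\varepsilon h)-G_i(\hat z)-\varepsilon G_i'h]$ exist, as does the analogous limit $H''$;
- each $D_i:=(\mathbf Q_i,G_i(\hat z),G_i'h)$ is a datum.

A *multiplier* is a nonzero tuple $(\lambda,\mu_1,\dots,\mu_m,y^*)$ with $\lambda\ge0$, $\mu_i\in N(G_i(\hat z)|\mathbf Q_i)$, and

$$\lambda f^o(z)+\sum_i\langle\mu_i,G_i'z\rangle+\langle y^*,H'z\rangle\ge0\qquad(z\in Z).\tag{1.2}$$

Taking $z=h$ shows that $\mu_i\in N_{D_i}$. We set $L'':=\lambda f^{oo}+\sum_i\langle\mu_i,G_i''\rangle+\langle y^*,H''\rangle$.

**THEOREM 1.1** ([12], [13, Theorems 1.1 and 3.10]). *At a regular local solution of $(\mathcal P)$, every regular critical direction admits a multiplier with $L''\ge2\sum_iK^0_{D_i}(\mu_i)$. For the sets (1.1),*

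$$K^0_D(\mu)=\int_T\overline{\mathrm{co}}\,\sigma(x,d|Q)\Big(t,\frac{d\mu}{d|\mu|}(t)\Big)\,d|\mu|(t),$$

*where $\overline{\mathrm{co}}\,\sigma$ is the lower semicontinuous, sublinear regularization of the function $\sigma$ of [13, (3.3)].*

Stronger conditions are known in terms of the outer second-order tangent set $\mathbf Q''(x,d):=\limsup_{\varepsilon\to0+}A_\varepsilon$. For smooth problems satisfying Robinson's condition, Bonnans, Cominetti, and Shapiro [2], [3, Theorem 3.45] allow any convex subset of $\mathbf Q''$, such as a tangent set along a sequence of step sizes. If the multiplier is unique, all of $\mathbf Q''$ can be used [3, Proposition 3.46]. These results were extended to nonconvex sets in [8]; see [1], [4] for conditions based on second subderivatives. However, the outer set must be formed for the product of all the constraints, and it is not the product of their outer sets. We know of no earlier description of the terms that can be evaluated constraint by constraint, as $K^0$ can.

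To pose this question, fix a set $\mathfrak D$ of data. A *term* on $\mathfrak D$ is a family $K$ of positively homogeneous functions $K_D:N_D\to\,]-\infty,+\infty]$, $D\in\mathfrak D$, with $K_D(0)=0$. It is *semicontinuous* if each $K_D$ is weak* lower semicontinuous. It is *valid* if, at every regular local solution of a problem $(\mathcal P)$ and for every regular critical direction with all $D_i\in\mathfrak D$, some multiplier satisfies

$$L''\ge2\sum_iK_{D_i}(\mu_i).\tag{1.3}$$

We always include in $\mathfrak D$ the datum $D_0:=([0,\infty[,0,1)$ of a sign constraint. Since $N_{D_0}=\{0\}$, it contributes nothing to (1.3).

The sum in (1.3) is automatic for an integrand whose value at $t$ depends only on the data near $t$. Indeed, finitely many constraints (1.1) with values in $\mathbf R^r$ form one constraint over the disjoint union of their index sets. If the integrand is also jointly lower semicontinuous and sublinear in its vector argument, its integral is a support function [14], and hence is semicontinuous.

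We answer two questions.

(i) Which semicontinuous terms are valid?

(ii) Is $K^0$ the largest valid term, and if not, is there a largest one?

Section 2 attaches a valid term $K^{\mathcal F}$ to each filter $\mathcal F$ of step sizes and gives an integral formula for it. This part follows known lines. Section 3 contains the main results, which are the converses. By Theorem 3.1, every valid semicontinuous term lies below $K^\omega$ for a single ultrafilter $\omega$. Theorem 3.4 treats arbitrary terms and problems with a unique multiplier. In section 4 we deduce that $K^0$ is optimal at data definable in an o-minimal structure. In section 5 we show that for $C^\infty$ data there is no largest valid term, and that every valid semicontinuous Borel term can be strictly enlarged. We close with an explicit enlargement of $K^0$.

## 2. Preliminary results on variations along a filter

A *scale filter* is a proper filter on $]0,\infty[$ containing every interval $]0,a[$. We denote by $\Omega$ the set of scale filters that are ultrafilters, and by $\mathbf B$ the closed unit ball. For a datum $D$ and a scale filter $\mathcal F$, define

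$$V_{\mathcal F}(D):=\{v\mid\exists\,\eta>0,\ E\in\mathcal F:\ v+\eta\mathbf B\subset A_\varepsilon\ \ \forall\varepsilon\in E\},\qquad K^{\mathcal F}_D(\mu):=\delta^*(\mu|V_{\mathcal F}(D)).$$

This is the filter version of the sequential tangent sets of [3, section 3.2]. The set $V_{\mathcal F}(D)$ is open and convex. It increases with $\mathcal F$ and equals $V(x,d|\mathbf Q)$ for the smallest scale filter. Every $\mu\in N_D$ is nonpositive on $A_\varepsilon$, so

$$-\infty<K^0_D(\mu)\le K^{\mathcal F}_D(\mu)\le0\qquad(\mu\in N_D).\tag{2.1}$$

Thus $K^{\mathcal F}$ is a semicontinuous term. Since filters are closed under finite intersections, $V_{\mathcal F}$ of a finite product of data is the product of the sets $V_{\mathcal F}$.

Call $u$ *inward* if $x+u+\rho\mathbf B\subset\mathbf Q$ for some $\rho>0$. Then $\langle\mu,u\rangle\le-\rho\|\mu\|$ on $N_D$. Hence

$$B_D:=\{\mu\in N_D\mid\langle\mu,u\rangle=-1\}$$

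is weak* compact, and every nonzero element of $N_D$ has a positive multiple in $B_D$. We fix one inward vector for each datum when using this notation.

**LEMMA 2.1.** (i) *If $u$ is inward and $\lim_{\mathcal F}\operatorname{dist}(v,A_\varepsilon)=0$, then $v+\eta u\in V_{\mathcal F}(D)$ for all $\eta>0$. Consequently,*

$$\operatorname{cl}V_{\mathcal F}(D)=\{v\mid\lim\nolimits_{\mathcal F}\operatorname{dist}(v,A_\varepsilon)=0\}.\tag{2.2}$$

(ii) *Let $\omega\in\Omega$ and $\mu\in N_D$. If $C\subset X$ is compact and $\langle\mu,v\rangle>K^\omega_D(\mu)$ for all $v\in C$, then $\{\varepsilon\mid C\cap A_\varepsilon=\emptyset\}\in\omega$.*

*Proof.* (i) Choose $v_\varepsilon\in A_\varepsilon$ tending to $v$ along $\mathcal F$. For $\eta\varepsilon^2\le1$, combine the point $x+\varepsilon d+\varepsilon^2v_\varepsilon$ and the ball $x+u+\rho\mathbf B$ with weights $1-\eta\varepsilon^2$ and $\eta\varepsilon^2$. Convexity gives

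$$v_\varepsilon-\eta\varepsilon d-\eta\varepsilon^2v_\varepsilon+\eta u+\eta\rho\mathbf B\subset A_\varepsilon.$$

The centers of these balls tend to $v+\eta u$, which proves the first claim. The right-hand side of (2.2) is closed and contains $V_{\mathcal F}(D)$, so (2.2) follows.

(ii) Otherwise we can choose $v_\varepsilon\in C\cap A_\varepsilon$ for all $\varepsilon$ in some member of $\omega$. The limit $v$ of $v_\varepsilon$ along $\omega$ lies in $C$. By (2.2), it also lies in $\operatorname{cl}V_\omega(D)$. Hence $\langle\mu,v\rangle\le K^\omega_D(\mu)$, a contradiction. □

For smooth problems satisfying Robinson's condition, the next result is contained in [3, Theorem 3.45]. We give the usual separation argument in the present generality.

**THEOREM 2.2.** *For every scale filter $\mathcal F$, the term $K^{\mathcal F}$ is valid.*

*Proof.* If $H'$ is not onto, take $\lambda=0$, $\mu_i=0$, and a nonzero $y^*$ annihilating its range, with the sign chosen so that $\langle y^*,H''\rangle\ge0$.

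Suppose that $H'$ is onto. Let $\Gamma$ be the set of all points

$$\big(\alpha,\ (G_i'w+\tfrac12G_i''-v_i)_{i\le m},\ H'w+\tfrac12H''\big),$$

where $w\in Z$, $v_i\in V_{\mathcal F}(D_i)$, and $\alpha>f^o(w)+\frac12f^{oo}$. It is nonempty and convex, and it is open by the open mapping theorem.

Assume that $0\in\Gamma$, and take the corresponding $w$ and $v_i$. Strict differentiability gives $H(\hat z+\varepsilon h+\varepsilon^2w)=o(\varepsilon^2)$. By the Lyusternik–Graves theorem, there are points $z_\varepsilon=\hat z+\varepsilon h+\varepsilon^2w+o(\varepsilon^2)$ with $H(z_\varepsilon)=0$. They satisfy

$$G_i(z_\varepsilon)=G_i(\hat z)+\varepsilon G_i'h+\varepsilon^2v_i+o(\varepsilon^2),\qquad f(z_\varepsilon)\le f(\hat z)+\varepsilon^2\big(f^o(w)+\tfrac12f^{oo}\big)+o(\varepsilon^2).$$

For all $\varepsilon$ in some member of $\mathcal F$, the point $z_\varepsilon$ is therefore feasible and $f(z_\varepsilon)<f(\hat z)$. This contradicts local optimality.

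Thus some nonzero functional $(\lambda,\mu_1,\dots,\mu_m,y^*)$ is nonnegative on $\Gamma$. Necessarily $\lambda\ge0$, and for all $w$,

$$\lambda f^o(w)+\sum_i\langle\mu_i,G_i'w\rangle+\langle y^*,H'w\rangle+\tfrac12L''\ge\sum_i\delta^*(\mu_i|V_{\mathcal F}(D_i)).$$

In particular, the support functions are finite. By Lemma 2.1(i), each $\mu_i$ is then nonpositive on all inward vectors, so it is a normal vector. Scaling $w$ gives (1.2), and taking $w=0$ gives (1.3). □

Now let $\mathbf Q$ be given by (1.1), and let $S$ be the unit sphere of $\mathbf R^r$. On $T\times S$ define

$$p_\varepsilon(t,\xi):=\frac{\delta^*(\xi|Q(t))-\langle\xi,x(t)\rangle-\varepsilon\langle\xi,d(t)\rangle}{\varepsilon^2},\qquad\sigma_{\mathcal F}(t,\xi):=\sup_{E,\,U}\ \inf_{\varepsilon\in E}\ \inf_Up_\varepsilon,$$

where $E$ ranges over $\mathcal F$ and $U$ over the neighborhoods of $(t,\xi)$. Let $q_{\mathcal F}$ be the supremum of all functions on $T\times\mathbf R^r$ that are jointly lower semicontinuous, sublinear in $\xi$, and at most $\sigma_{\mathcal F}$ on $T\times S$.

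**THEOREM 2.3.** *For a datum with $\mathbf Q$ as in (1.1), a continuous $v$ belongs to $V_{\mathcal F}(D)$ if and only if $\langle\xi,v(t)\rangle<\sigma_{\mathcal F}(t,\xi)$ on $T\times S$. Moreover,*

$$K^{\mathcal F}_D(\mu)=\int_Tq_{\mathcal F}\Big(t,\frac{d\mu}{d|\mu|}(t)\Big)\,d|\mu|(t).$$

*Proof.* The inclusion $v+\eta\mathbf B\subset A_\varepsilon$ means that

$$\langle\xi,v(t)\rangle+\eta\le p_\varepsilon(t,\xi)\tag{2.3}$$

on $T\times S$. By continuity of $v$, this gives necessity. Conversely, the strict inequality provides each point of $T\times S$ with a neighborhood on which (2.3) holds for some $\eta>0$ and all $\varepsilon$ in some member of $\mathcal F$. A finite subcover shows that $v\in V_{\mathcal F}(D)$.

Taking convex combinations with a fixed element of $V_{\mathcal F}(D)$, we see that its closure is described by the nonstrict inequality. In that inequality $\sigma_{\mathcal F}$ can be replaced by $q_{\mathcal F}$, because $\langle\xi,v(t)\rangle$ is continuous and linear in $\xi$. By the correspondence recalled in [13, section 2], $q_{\mathcal F}$ is the support function of a lower semicontinuous map with nonempty closed convex values. Its continuous selections form $\operatorname{cl}V_{\mathcal F}(D)$. The support function of such a selection set is the integral of the pointwise support functions ([14]; see [13, Theorem 2.1]). □

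**REMARK 2.1.** Suppose that $a:=\delta^*(\xi|Q(t))-\langle\xi,x(t)\rangle$ and $b:=\langle\xi,d(t)\rangle$ are positive and finite. Then

$$p_\varepsilon(t,\xi)=-\frac{b^2}{4a}\Big[1-\Big(1-\frac{2a}{b\varepsilon}\Big)^2\Big].$$

The function $\sigma$ of [13] is built from $-b^2/(4a)$, the value at the worst step size $2a/b$. The function $\sigma_{\mathcal F}$ takes into account only the step sizes retained by $\mathcal F$.

## 3. Valid terms

Call a problem $(\mathcal P)$ with local solution $\hat z$ *elementary* if it has the following properties:

- $Z$ is finite dimensional, there is no equality constraint, $f$ is linear, and the $G_i$ are polynomial maps of degree at most two;
- Robinson's condition holds: for some $z$, $G_i(\hat z)+G_i'z\in\operatorname{int}\mathbf Q_i$ for all $i$;
- for some $\gamma>0$, $f(z)\ge f(\hat z)+\gamma|z-\hat z|^2$ at all feasible $z$ near $\hat z$.

**THEOREM 3.1.** *For a semicontinuous term $K$ on $\mathfrak D$, the following are equivalent:*

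(i) *$K$ is valid;*

(ii) *$K$ is valid for elementary problems;*

(iii) *there is $\omega\in\Omega$ such that $K_D(\mu)\le K^\omega_D(\mu)$ for all $D\in\mathfrak D$ and $\mu\in N_D$.*

The two lemmas below turn a violation of $K\le K^\omega$ into a block of constraints. The block rules out descent for a set of step sizes belonging to $\omega$, although none of its nonzero multipliers satisfies (1.3). Finitely many blocks will then rule out descent for all small steps.

Fix $D\in\mathfrak D$, $\omega\in\Omega$, $\bar\mu\in B_D$, and a real number $c$ such that

$$K^\omega_D(\bar\mu)<c<K_D(\bar\mu).\tag{3.1}$$

**LEMMA 3.2.** *There exist $w_1,\dots,w_n\in\ker\bar\mu$ and $b>0$ such that, for all $\mu\in B_D$,*

$$c-\sum_j|\langle\mu,w_j\rangle|<K_D(\mu)\qquad\text{and}\qquad1-b<K_D(\mu).\tag{3.2}$$

*Proof.* For each $\mu\in B_D$ there is $w\in\ker\bar\mu$ with $c-|\langle\mu,w\rangle|<K_D(\mu)$. For $\mu=\bar\mu$ take $w=0$. Any other $\mu\in B_D$ is not a multiple of $\bar\mu$, and so is unbounded on $\ker\bar\mu$.

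For fixed $w$, this inequality defines a relatively weak* open subset of $B_D$. A finite subcover gives $w_1,\dots,w_n$. Finally, $K_D$ is bounded below on the compact set $B_D$, which gives $b$. □

The *block* associated with (3.1) consists of the following $2n+1$ constraints on $(s,\tau,y)\in\mathbf R\times\mathbf R\times\mathbf R^n$:

$$\begin{aligned}&x+sd+(\tau-cs^2)u+\sum_jy_jw_j\in\mathbf Q,\\&x+sd+(\tau+bs^2\pm y_j)u\in\mathbf Q\qquad(j=1,\dots,n).\end{aligned}\tag{3.3}$$

At the origin and in the direction $(1,0,0)$, each of them has the datum $D$.

**LEMMA 3.3.** (a) *Every solution of (3.3) satisfies $\tau\ge cs^2$ and $|y_j|\le\tau+bs^2$. There are $\eta>0$ and $E\in\omega$ such that every solution with $s\in E$ satisfies $\tau>\eta s^2$.*

(b) *Let $\mu,\nu_j^\pm\in N_D$, not all zero, satisfy*

$$\langle\mu,w_j\rangle+\langle\nu_j^+-\nu_j^-,u\rangle=0\qquad(j=1,\dots,n).\tag{3.4}$$

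*Then*

$$-c\langle\mu,u\rangle+b\sum_j\langle\nu_j^++\nu_j^-,u\rangle<K_D(\mu)+\sum_j\big[K_D(\nu_j^+)+K_D(\nu_j^-)\big].\tag{3.5}$$

*Proof.* (a) The functional $\bar\mu$ is nonpositive on $\mathbf Q-x$, vanishes at $d$ and at each $w_j$, and equals $-1$ at $u$. Applying it to (3.3) gives the first two inequalities.

Choose $\eta>0$ with $c-\eta>K^\omega_D(\bar\mu)$, and consider the compact, possibly empty, set

$$C:=\Big\{(\theta-c)u+\sum_j\theta_jw_j\ \Big|\ c\le\theta\le\eta,\ |\theta_j|\le\eta+b\Big\}.$$

On $C$ we have $\langle\bar\mu,\cdot\rangle\ge c-\eta$. By Lemma 2.1(ii), the set $E:=\{s>0\mid C\cap A_s=\emptyset\}$ belongs to $\omega$. A solution with $s>0$ and $\tau\le\eta s^2$ gives a point of $C\cap A_s$, with $\theta=\tau/s^2$ and $\theta_j=y_j/s^2$. Hence $s\notin E$ for such a solution.

(b) Put $a:=-\langle\mu,u\rangle$ and $a':=-\sum_j\langle\nu_j^++\nu_j^-,u\rangle$. Since all $\langle\nu_j^\pm,u\rangle\le0$, (3.4) gives $\sum_j|\langle\mu,w_j\rangle|\le a'$. The left-hand side of (3.5) is therefore

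$$ca-ba'\le\Big[ca-\sum_j|\langle\mu,w_j\rangle|\Big]+(1-b)a'.$$

By (3.2) and homogeneity, the bracket is at most $K_D(\mu)$, with strict inequality if $\mu\ne0$. Likewise, $(1-b)a'\le\sum_j[K_D(\nu_j^+)+K_D(\nu_j^-)]$, with strict inequality if some $\nu_j^\pm\ne0$. □

*Proof of Theorem 3.1.* Theorem 2.2 gives (iii)⇒(i), and (i)⇒(ii) is immediate. Assuming that (iii) fails, we construct an elementary problem violating (1.3).

*Step 1. Choice of the blocks.* For each $\omega\in\Omega$, choose $D$, $\bar\mu$, and $c$ satisfying (3.1), and form the corresponding block. Let $\eta_\omega$ and $E_\omega\in\omega$ be given by Lemma 3.3(a).

Finitely many of the sets $E_\omega$ cover some interval $]0,s_0[$. Otherwise their complements, together with the intervals $]0,a[$, would have the finite intersection property. They would then all belong to some $\omega'\in\Omega$, which would contain both $E_{\omega'}$ and its complement. Keep the blocks corresponding to one finite cover, and let $\eta$ be the least of their constants $\eta_\omega$.

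*Step 2. The problem.* Minimize $\tau$ subject to $s\ge0$ and the constraints of these blocks. The variables $s,\tau$ are shared, while each block has its own vector $y$. At $\hat z=0$, the direction $h=(1,0,0)$ is regular and critical, and all its data lie in $\mathfrak D$. Robinson's condition holds with $z=(s,1,0)$ for small $s>0$.

By Lemma 3.3(a), every feasible point with $0\le s<s_0$ satisfies $\tau\ge\eta s^2$. It then also satisfies $|y_j|\le(1+b/\eta)\tau$ in each block. Thus $|z|^2$ is at most a constant times $\tau$ at feasible points near the origin. The origin is a local solution, and the problem is elementary.

*Step 3. The multipliers.* Take any multiplier. Its component for $s\ge0$ lies in $N_{D_0}$ and hence vanishes. If all block components vanished, (1.2) in the variable $\tau$ would give $\lambda=0$, which is impossible. So at least one block has a nonzero component.

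In each block, (1.2) in the variables $y_j$ is exactly (3.4), and the contribution to $\frac12L''$ is the left-hand side of (3.5). Summing over the blocks gives $L''<2\sum_iK_{D_i}(\mu_i)$. Hence (ii) fails. □

**REMARK 3.1.** A strict increase of a valid semicontinuous term gives a strictly stronger test. Suppose that $K$ is such a term and $\widetilde K_D(\bar\mu)<c<K_D(\bar\mu)$. Lemmas 3.2 and 3.3(b) use only the second inequality of (3.1), so we may form the problem of Step 2 with one block. No multiplier then satisfies (1.3) for $K$. The multiplier $\lambda=1$, $\mu=\bar\mu$, $\nu_j^\pm=0$ has $L''=2c$ and satisfies (1.3) strictly for $\widetilde K$.

**REMARK 3.2.** The passage from finite consistency to a single decisive ultrafilter has a well-known counterpart in social choice [11].

A *mean* is a positive linear functional $M$ on $\ell^\infty(\Omega)$ with $M(1)=1$. By (2.1), we may define

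$$K^M_D(\mu):=M\big(\omega\mapsto K^\omega_D(\mu)\big).$$

**THEOREM 3.4.** *Let $K$ be any term on $\mathfrak D$. Then $K$ is valid for the problems whose multiplier is unique up to a positive factor if and only if $K\le K^M$ for some mean $M$. In particular, every valid term satisfies such a bound.*

*Proof. Sufficiency.* By Theorem 2.2, the unique multiplier satisfies (1.3) for every $K^\omega$. Apply $M$ to these inequalities.

*Necessity. Step 1.* We show that every finite family $D_i\in\mathfrak D$, $\mu_i\in N_{D_i}$ satisfies

$$\sum_iK_{D_i}(\mu_i)\le\sup_{\omega\in\Omega}\sum_iK^\omega_{D_i}(\mu_i).\tag{3.6}$$

Let $D=(\mathbf Q,x,d)$ be the product datum, and put $\bar\mu=(\mu_i)_i$. The case $\bar\mu=0$ is trivial, so by homogeneity we may assume that $\bar\mu\in B_D$. The right-hand side of (3.6) equals $\sup_\omega K^\omega_D(\bar\mu)$. Let $c$ be any larger number.

Choose a sequence $(w_j)$ dense in the unit ball of $\ker\bar\mu$. Then $Jy:=\sum_j2^{-j}y_jw_j$ defines a compact operator from $\ell^2$ onto a dense subspace of $\ker\bar\mu$. Impose the constraints

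$$s\ge0,\qquad x+sd+(\tau-cs^2)u+Jy\in\mathbf Q,\tag{3.7}$$

regarding the second as one constraint for each factor of $\mathbf Q$. As before, they imply $\tau\ge cs^2$.

For $n\ge1$, let $C_n$ be the closure of $\{(\theta-c)u+Jy\mid c\le\theta\le0,\ \|y\|\le n\}$. This set is compact, and $\langle\bar\mu,\cdot\rangle\ge c$ on it. By Lemma 2.1(ii), the set $\{s>0\mid C_n\cap A_s=\emptyset\}$ belongs to every $\omega\in\Omega$. It therefore contains an interval $]0,s_n]$, and we may take $s_n$ strictly decreasing to zero. Define

$$\psi(\rho):=\sup_{n\ge1}\frac{2|c|}{n}\Big(\rho-\frac n2s_{n+1}^2\Big)_+,\qquad f(s,\tau,y):=\tau+\psi(\|y\|).$$

The function $\psi$ is convex, nondecreasing, and Lipschitz. For each $k$, the first $k$ functions in the supremum vanish near zero, and the others are at most $2|c|\rho/k$. Hence $\psi(\rho)=o(\rho)$. It follows that, at the origin, $f^o(s,\tau,y)=\tau$, and $f^{oo}=0$ in the direction $h=(1,0,0)$.

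We claim that the origin is a local minimizer of $f$ under (3.7). Take a feasible point with $s\le s_1$. If $\tau\ge0$, then $f\ge0$. If $\tau<0$, then $s>0$, so $s_{n+1}<s\le s_n$ for some $n$. Since $C_n\cap A_s=\emptyset$, we must have $\|y\|>ns^2$. Consequently,

$$\psi(\|y\|)\ge\frac{|c|\,\|y\|}{n}\ge|c|s^2\ge-\tau,$$

and again $f\ge0$.

For any multiplier, the component for $s\ge0$ vanishes. By (1.2), the remaining component $\mu$ annihilates $\ker\bar\mu$ and satisfies $\lambda+\langle\mu,u\rangle=0$. Hence $\mu=\lambda\bar\mu$ with $\lambda>0$, and the multiplier is unique up to a factor. For $\lambda=1$ we have $L''=2c$, so (1.3) gives $\sum_iK_{D_i}(\mu_i)\le c$. This proves (3.6).

*Step 2.* By (3.6), $K$ is finite. The finite sums of the functions $\omega\mapsto K^\omega_D(\mu)-K_D(\mu)$ form a convex cone $W$ in $\ell^\infty(\Omega)$. Again by (3.6), $W$ is disjoint from the open convex cone $\{g\mid\sup g<0\}$. Separation gives a linear functional that is nonnegative on $W$ and negative on the latter cone. After normalization it is a mean $M$, and $K\le K^M$. □

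Valid terms that are not semicontinuous are thus bounded by Theorem 3.4. We do not classify them further.

## 4. Comparison with known results

Call a datum of the form (1.1) *tame* if $T\subset\mathbf R^k$ and the graphs of $Q$, $x$, and $d$ are definable in one o-minimal expansion of the real field [7]. Semialgebraic data are tame. So are data with $T=[0,1]$, $Q(t)=\,]-\infty,0]$, and $x,d$ analytic near $T$.

**COROLLARY 4.1.** *Let $K$ be a term on $\mathfrak D$, not necessarily semicontinuous, that is valid at least for problems with a unique multiplier. Then $K_D\le K^0_D$ for every tame $D\in\mathfrak D$.*

*Proof.* Let $\omega\in\Omega$, and let $v\in V_\omega(D)$ be a polynomial map, with corresponding $\eta$ and $E$. Consider the set of $\varepsilon>0$ such that

$$x(t)+\varepsilon d(t)+\varepsilon^2(v(t)+w)\in Q(t)\qquad\text{for all }t\in T,\ |w|\le\eta.$$

It is definable, and so is a finite union of points and intervals. Since it contains $E$, it accumulates at zero, and hence contains an interval $]0,a[$. Thus $v\in V(x,d|\mathbf Q)$.

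By the Stone–Weierstrass theorem, polynomial maps are dense in the open set $V_\omega(D)$. Therefore $K^\omega_D=K^0_D$ for every $\omega$, and Theorem 3.4 applies. □

**REMARK 4.1.** In particular, the convexification in Theorem 1.1 cannot be omitted. For a direct example, take $T=[-1,1]$, $Q(t)=\,]-\infty,0]^2$, $x(t)=(-t^2,-t^2)$, and $d(t)=(2t,-2t)$. Minimize $y_1+y_2-s^2$ subject to $x(t)+sd(t)-y\in Q(t)$.

For $|s|\le1$ the constraint reads $y_1,y_2\ge s^2$, so the origin is a local solution. Its multiplier is $\lambda=1$, $\mu=(1,1)\delta_0$, up to a factor, where $\delta_0$ is the unit mass at zero. In the direction of $s$ we have $L''=-2$. On the other hand, the ratio defining $\sigma$ in [13] equals $-(\xi_1-\xi_2)^2/(\xi_1+\xi_2)$ near $\xi=(1,1)$. Hence $\sigma(0,(1,1))=0$, and the rule with $\sigma$ would require $L''\ge0$.

**REMARK 4.2.** By (2.2), $\mathbf Q''(x,d)=\bigcup_\omega\operatorname{cl}V_\omega(D)$, so its support function on $N_D$ is $\sup_\omega K^\omega_D$. Thus [3, Proposition 3.46], applied to a product of constraint sets, uses the right-hand side of (3.6). Theorem 3.4 shows that splitting this quantity among the constraints forces us to replace the supremum by a mean.

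Similarly, [3, Theorem 3.45] allows a different convex subset of $\mathbf Q''$ for each problem. Suppose that one nonempty convex subset is chosen for each datum and used wherever that datum occurs. By Theorem 3.1, the resulting support functions form a valid term exactly when they all lie below the same $K^\omega$.

## 5. Applications to smooth semi-infinite constraints

Let $\mathfrak S$ be the set of data in which $\mathbf Q$ is the cone of nonpositive functions in $C[0,1]$ and $x,d\in C^\infty[0,1]$. We give it the $C^\infty$ topology. For $a>0$, write $aD:=(\mathbf Q,x,ad)$. Throughout this section, $\mathfrak D$ contains $\mathfrak S$ and is closed under $D\mapsto aD$.

A term is *scale invariant* if $K_{aD}=a^2K_D$. Since $A_\varepsilon(aD)=a^2A_{a\varepsilon}(D)$, we have

$$K^{\mathcal F}_{aD}=a^2K^{a\mathcal F}_D,\qquad\text{where }a\mathcal F:=\{aE\mid E\in\mathcal F\}.\tag{5.1}$$

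For a function $\phi$ on $[1,\infty[$, we abbreviate $\lim_{\mathcal F}\phi(\log(1/\varepsilon))$ to $\lim_{\mathcal F}\phi$, and likewise for upper limits. Let $\Phi$ be the set of $C^\infty$ functions on $[1,\infty[$ with bounded derivatives of every order and with $|\phi|,|\phi'|,|\phi''|\le\frac14$. For $\phi\in\Phi$, set $x_\phi(0)=d_\phi(0)=0$ and

$$x_\phi(t):=-e^{-2/t}(1+\phi-\phi')(1/t),\qquad d_\phi(t):=e^{-1/t}(2+2\phi-\phi')(1/t)\qquad(0<t\le1).$$

**LEMMA 5.1.** *The triple $D_\phi:=(\mathbf Q,x_\phi,d_\phi)$ belongs to $\mathfrak S$, and $N_{D_\phi}$ is the ray spanned by $\delta_0$. For $0<\varepsilon\le1/e$,*

$$\max_t\,[x_\phi(t)+\varepsilon d_\phi(t)]=\varepsilon^2\big[1+\phi(\log(1/\varepsilon))\big].\tag{5.2}$$

*For every scale filter, $K^{\mathcal F}_{D_\phi}(\delta_0)=-1-\limsup_{\mathcal F}\phi$.*

*Proof.* Both functions are smooth and flat at zero, and $x_\phi<0$ elsewhere. This gives the description of $N_{D_\phi}$.

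Denote the right-hand side of (5.2) by $k(\varepsilon)$. Then

$$k''(\varepsilon)=(2+2\phi-3\phi'+\phi'')(\log(1/\varepsilon))\ge\tfrac12.$$

With $a=e^{-1/t}$, we have $x_\phi(t)+\varepsilon d_\phi(t)=k(a)+k'(a)(\varepsilon-a)$. Convexity and positivity of $k$ give (5.2), with the maximum attained at $t_\varepsilon=1/\log(1/\varepsilon)$.

By (5.2), every constant smaller than $-1-\limsup_{\mathcal F}\phi$ belongs to $V_{\mathcal F}$. In particular, $D_\phi$ is a datum. Conversely, if $v\in V_{\mathcal F}$, evaluation at $t_\varepsilon$ gives $v(t_\varepsilon)\le-1-\phi(\log(1/\varepsilon))$ on some member of $\mathcal F$. Since $t_\varepsilon\to0$, it follows that $v(0)\le-1-\limsup_{\mathcal F}\phi$. □

**LEMMA 5.2.** *For any datum and any $v\in X$, the function $g(\varepsilon):=\operatorname{dist}(v,A_\varepsilon)$ is bounded and is uniformly continuous in $\log\varepsilon$.*

*Proof.* Put $F(a,b):=\operatorname{dist}(x+ad+bv,\mathbf Q)$, so that $g(\varepsilon)=F(\varepsilon,\varepsilon^2)/\varepsilon^2$. Since $V(x,d|\mathbf Q)\ne\emptyset$ and $F(a,0)\le a\|d\|$, there is $C\ge\|v\|$ with $F(a,b)\le C(a^2+b)$ for all $a,b\ge0$. Hence $g\le2C$.

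On $[0,3\varepsilon]$, the convex function $F(\cdot,\varepsilon^2)$ takes values in $[0,10C\varepsilon^2]$. It is therefore $10C\varepsilon$-Lipschitz on $[\varepsilon,2\varepsilon]$. Also, $F$ is $C$-Lipschitz in $b$. For $\varepsilon\le\varepsilon'\le2\varepsilon$ we obtain

$$|F(\varepsilon',\varepsilon'^2)-F(\varepsilon,\varepsilon^2)|\le13C\varepsilon(\varepsilon'-\varepsilon),$$

and hence $|g(\varepsilon')-g(\varepsilon)|\le19C(\varepsilon'/\varepsilon-1)$. □

**THEOREM 5.3.** *The maximal elements among the valid semicontinuous terms on $\mathfrak D$ are exactly the terms $K^\omega$, $\omega\in\Omega$. Two of them, $K^\omega$ and $K^{\omega'}$, coincide if and only if*

$$\lim\nolimits_\omega\phi=\lim\nolimits_{\omega'}\phi\quad\text{for every bounded uniformly continuous }\phi\text{ on }[1,\infty[.\tag{5.3}$$

*There are exactly $2^{2^{\aleph_0}}$ of them. No largest valid term exists, whether or not semicontinuity is required.*

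*Proof.* Suppose that $K^\omega\le K^{\omega'}$. Applying Lemma 5.1 to $\phi$ and $-\phi$ gives $\lim_\omega\phi=\lim_{\omega'}\phi$ on $\Phi$. By mollification, the multiples of elements of $\Phi$ are uniformly dense among the bounded uniformly continuous functions. Hence (5.3) holds.

Conversely, (5.3), Lemma 5.2, and (2.2) give $\operatorname{cl}V_\omega(D)=\operatorname{cl}V_{\omega'}(D)$ for every datum. Thus $K^\omega\le K^{\omega'}$ forces equality. Together with Theorem 3.1, this identifies the maximal terms.

There are $2^{2^{\aleph_0}}$ free ultrafilters on the countable set $\{e^{-n}\mid n\ge1\}$ [9, Theorem 7.6]. Any two of them violate (5.3), because every bounded sequence has a bounded Lipschitz interpolation. On the other hand, $K^\omega$ is determined by a real function on the set of all $\phi$ in (5.3), which has cardinality $2^{\aleph_0}$. This gives the upper bound.

Finally, Theorem 3.4 and Lemma 5.1 show that every valid term satisfies

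$$K_{D_\phi}(\delta_0)+K_{D_{-\phi}}(\delta_0)\le-2.$$

For a term above all the $K^\omega$, the left-hand side is at least $-2+\limsup\phi-\liminf\phi$. Taking $\phi=\frac14\cos$ gives a contradiction. □

**REMARK 5.1.** Theorems 3.1 and 3.4 describe different classes even among semicontinuous terms. If $K^\omega\ne K^{\omega'}$, their average is valid for problems with a unique multiplier, but it is not valid in general. Indeed, if it were below some $K^{\omega''}$, the preceding argument would give $\lim_{\omega''}=\frac12(\lim_\omega+\lim_{\omega'})$ on the bounded uniformly continuous functions. Applying this identity to $\phi$ and $\phi^2$ would yield (5.3).

Call a term *Borel* if $D\mapsto K_D(\delta_0)$ is a Borel function on $\{D\in\mathfrak S\mid\delta_0\in N_D\}$. The next result shows that no such term is maximal, and that imposing scale invariance does not change this.

**THEOREM 5.4.** *Let $K$ be a valid semicontinuous Borel term on $\mathfrak D$. There is a valid semicontinuous term $K'\ge K$ with $K'_D(\delta_0)>K_D(\delta_0)$ for some $D\in\mathfrak S$. If $K$ is scale invariant, $K'$ can be chosen scale invariant.*

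*Proof.* Choose $\omega$ with $K\le K^\omega$, and put

$$\mathcal G:=\bigcap_{a>0}a\omega,\qquad K':=\max(K,K^{\mathcal G}).$$

Since $\mathcal G\subset\omega$, we have $K'\le K^\omega$, so the semicontinuous term $K'$ is valid. Since $a\mathcal G=\mathcal G$, (5.1) shows that $K'$ is scale invariant whenever $K$ is.

Suppose that $\phi\in\Phi$ and $\phi'(\rho)\to0$ as $\rho\to\infty$. Then $\lim_{a\omega}\phi=\lim_\omega\phi$ for every $a$, and so $\lim_{\mathcal G}\phi=\lim_\omega\phi$. Consequently,

$$K'_{D_\phi}(\delta_0)=-1-\lim\nolimits_\omega\phi.\tag{5.4}$$

Fix a smooth $\beta:\mathbf R\to[0,1]$, supported in $]-1,1[$ and equal to $1$ on $[-\frac12,\frac12]$. For $I\subset\mathbf N=\{0,1,\dots\}$, put

$$\phi_I(\rho):=\gamma\sum_{n\in I}\beta(\log\rho-n).$$

For a small $\gamma>0$ independent of $I$, all these functions belong to $\Phi$ and satisfy $\phi_I'\to0$.

The map $I\mapsto D_{\phi_I}$ is continuous on $\{0,1\}^{\mathbf N}$. Indeed, if two sets agree up to $n$, their data agree for $t\ge e^{-n}$. Moreover, the derivatives of order $j$ of the data are bounded by $C_jt^{-2j}e^{-1/t}$, uniformly in $I$.

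If $K$ and $K'$ agreed on all these data, (5.4) would make $F(I):=\lim_\omega\phi_I$ a Borel function. We rule this out by a variant of Sierpiński's argument for ultrafilters [15]. Changing finitely many elements of $I$ does not change $F(I)$. By the zero–one law, a Borel $F$ would therefore be constant almost everywhere for the fair coin measure.

For one of the two parity classes $P\subset\mathbf N$, the set

$$\{\varepsilon\le1/e\mid\operatorname{dist}(\log\log(1/\varepsilon),P)\le\tfrac12\}$$

belongs to $\omega$. On this set, $|\phi_{I\triangle P}-\phi_I|(\log(1/\varepsilon))=\gamma$. Thus $|F(I\triangle P)-F(I)|=\gamma$ for every $I$. Since $I\mapsto I\triangle P$ preserves the measure, $F$ cannot be almost everywhere constant. □

We finish with a family of problems in two variables:

$$(\mathcal P_{\phi,\kappa})\qquad\text{Minimize }\tau-\kappa s^2\quad\text{subject to}\quad x_\phi(t)+s\,d_\phi(t)\le\tau\ \ (0\le t\le1),\quad s\ge0.$$

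At the origin the multiplier is unique up to a factor: $\lambda=1$, $\mu=\delta_0$, with zero for the sign constraint. The nonzero critical directions are $(a,0)$, $a>0$. They are regular, with datum $aD_\phi$, and $L''=-2\kappa a^2$.

**COROLLARY 5.5.** *Let $\phi^\pm(\rho):=\pm\frac18\cos\log\rho$ and $\kappa=\frac{15}{16}$. The origin is a local solution of neither of the problems $(\mathcal P_{\phi^\pm,\kappa})$. Yet for every valid term on $\mathfrak D$, semicontinuous or not, at least one of these two problems satisfies (1.3) strictly in every nonzero critical direction.*

*Proof.* By (5.2), the least objective value for given small $s>0$ is $s^2[\frac1{16}+\phi^\pm(\log(1/s))]$. It equals $-s^2/16$ along a sequence tending to zero.

Let $K\le K^M$, as in Theorem 3.4. Since $(\phi^\pm)'\to0$, formula (5.1) and Lemma 5.1 give

$$K_{aD_{\phi^\pm}}(\delta_0)\le a^2\big[-1-M(\omega\mapsto\lim\nolimits_\omega\phi^\pm)\big]\qquad(a>0).$$

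For at least one sign the mean is nonnegative. For that sign,

$$L''=-\tfrac{15}8a^2>-2a^2\ge2K_{aD_{\phi^\pm}}(\delta_0).\qquad\square$$

**Example.** An enlargement of $K^0$ can be written down without ultrafilters. Let $\mathcal L$ consist of the sets $E$ for which $\{\rho\in[1,R]\mid e^{-\rho}\notin E\}$ has outer measure $o(R)$ as $R\to\infty$. This is a scale filter with $a\mathcal L=\mathcal L$. By Theorems 2.2 and 2.3, $K^{\mathcal L}\ge K^0$ is a valid, scale invariant term, given for the constraints (1.1) by the integrand $q_{\mathcal L}$.

With $\beta$ as above, take $\phi(\rho):=\gamma\sum_{n\ge1}\beta(\rho-n^2)$, where $\gamma>0$ is small enough that $\phi\in\Phi$. The ordinary upper limit of $\phi$ is $\gamma$, while $\lim_{\mathcal L}\phi=0$. Lemma 5.1 gives

$$K^0_{D_\phi}(\delta_0)=-1-\gamma,\qquad K^{\mathcal L}_{D_\phi}(\delta_0)=-1.$$

For $\kappa=1+\gamma/2$ and every $a>0$, it follows that

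$$2K^0_{aD_\phi}(\delta_0)<L''<2K^{\mathcal L}_{aD_\phi}(\delta_0).$$

Thus the origin of $(\mathcal P_{\phi,\kappa})$ satisfies the condition of Theorem 1.1 strictly in every nonzero critical direction, while the integrand $q_{\mathcal L}$ shows that it is not a local solution.
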